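\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{introA}{Theorem \ref{thm:heavy}}
\newtheorem*{introB}{Theorem \ref{thm:bounds}}
\newcommand{\rem}{\mathrm{rem}}

\title{WCFS in one busy period:\\ A simpler proof of the mean response time bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many multiserver queues have nearly the same mean response time as a single fast server. Grosof, Harchol-Balter and Scheller-Wolf made this precise for work-conserving finite-skip (WCFS) models. With Poisson arrivals and bounded expected remaining size, mean response time stays within an explicit additive constant of that of the M/G/1/FCFS at every load below one.

We give a short, self-contained proof of their theorem, with the same constants and including the existence of a steady state. We draw the work in one busy period as the region between two curves and measure that region by horizontal segments. Each segment is an ordinary M/G/1 busy period, whose mean length is given by Wald's identity. This removes both the rate conservation law and the theory of inventory processes from the proof, and no preliminary bound on mean work is needed.
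\end{abstract}

\section{Introduction}

Here are four ways to divide a fixed service capacity among jobs:
\begin{itemize}
\item \textbf{Heterogeneous M/G/k:} The $k$ oldest jobs occupy $k$ servers of unequal speeds.
\item \textbf{Limited processor sharing:} The $k$ oldest jobs share one server.
\item \textbf{Threshold parallelism:} In order of arrival, each job takes as many servers as it can use.
\item \textbf{ServerFilling:} Each job needs a fixed number of servers, and the oldest jobs are packed largest first. All requirements, and the number of servers, are powers of two.
\end{itemize}
Grosof, Harchol-Balter and Scheller-Wolf \cite{wcfs} observed that in each case there is a number $n$ such that only the $n$ oldest jobs are served, and no capacity is wasted when $n$ or more are present. Their \emph{work-conserving finite-skip} (WCFS) models are the queues with Poisson arrivals that have these two properties and that serve at total rate at least $b_{\inf}>0$ whenever nonempty.

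Let $S$ be the job size, $\rho$ the load and $T$ the steady-state response time. Let $\rem_{\sup}$ be the supremum of a job's expected remaining size, given its class and the service it has received. The main results of \cite{wcfs} are the following.

\begin{introA}
In a fixed WCFS model with $\rem_{\sup}<\infty$,
\[
\lim_{\rho\uparrow1}\,(1-\rho)E[T]=\frac{E[S^2]}{2E[S]}.
\]
\end{introA}

\begin{introB}
In a WCFS model with $\rem_{\sup}<\infty$ and $0<\rho<1$, the steady-state response time $T$ exists, and
\[
E[S]-(n-1)\rem_{\sup}\;\le\; E[T]-\frac{\rho}{1-\rho}\frac{E[S^2]}{2E[S]}\;\le\;(n-1)\rem_{\sup}+\frac{nE[S]}{b_{\inf}}.
\]
\end{introB}

The original proof balances the drift of the squared work $W^2$ and solves the resulting equation for $E[W]$. For this it must first show that $W$ is stationary with finite mean. That is its most technical step, and it rests on moment theorems for inventory processes \cite{sigmanyao,schellerwolf}. We therefore ask:
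\begin{quote}
\textit{Can the mean work be computed without first proving that it is finite?}
\end{quote}
It can. We cut the area under the work process into horizontal segments and add up their expected lengths. All terms are nonnegative, and there is no equation to solve. The only stability fact required is that a busy period has finite mean length, which takes one paragraph to prove.

The paper is organized as follows:
\begin{itemize}
\item We state the model and the three textbook facts that we use. (Section~\ref{sec:model})
\item We compare our argument with earlier ones and identify what it borrows. (Section~\ref{sec:prior})
\item We prove both theorems, without using any lemma of \cite{wcfs}, a work decomposition law, or the Pollaczek--Khinchine formula. (Section~\ref{sec:proofs})
\end{itemize}

\section{The WCFS Framework}
\label{sec:model}

\subsection{WCFS models}

Jobs $1,2,\dots$ arrive at times $0=a_1<a_2<\cdots$ to an initially empty system. The gaps between arrivals are independent exponentials of rate $\lambda$. Job $j$ has a size $S_j>0$ and a class $C_j$. These pairs are i.i.d.\ copies of $(S,C)$, independent of the arrival times. The load is $\rho=\lambda E[S]<1$.

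A job's \emph{age} is the service it has received, and it departs when its age equals its size. Write $B(t)\le1$ for the total service rate and $W(t)$ for the \emph{work}, the total remaining size of the jobs present. The work and the number of jobs are right-continuous, and $W(0-)=0$.

The $n$ oldest jobs present, or all of them if there are fewer, form the \emph{front}. The others form the \emph{queue}. A WCFS model has three properties:
\begin{description}
\item[Finite skip:] Jobs in the queue receive no service.
\item[Work conserving:] $B(t)=1$ if at least $n$ jobs are present.
\item[Non-idling:] $B(t)\ge b_{\inf}>0$ if at least one job is present.
\end{description}

The scheduler sees classes but not sizes. Its \emph{record} consists of the arrivals, classes and departures so far in the current busy period, timed from the start of that period, together with a random seed drawn independently for that period. Service rates are a fixed measurable function of the record. The record determines all ages, so this includes the policies of \cite{wcfs}, which use the ages and classes in the front. Known sizes are modeled by taking $C=S$.

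\subsection{Bounded expected remaining size}

We abbreviate $b=b_{\inf}$ and $r=\rem_{\sup}$, and assume that
\[
r=\sup_{c,\;y\ge0}E[S-y\mid S>y,\ C=c]<\infty.
\]
Thus, for every class $c$ and age $y\ge0$,
\begin{equation}
\label{eq:rem}
E[(S-y)^+\mid C=c]\le r\,P(S>y\mid C=c).
\end{equation}
Taking $y=0$ gives $E[S]\le r$, and integrating over $y$ gives $E[S^2]\le 2rE[S]$. Hence the quantity
\[
Q:=\frac{\lambda E[S^2]}{2(1-\rho)}=\frac{\rho}{1-\rho}\frac{E[S^2]}{2E[S]}
\]
is finite.

\subsection{Three textbook facts}

The \emph{history} at time $t$ consists of everything that has happened by $t$, including the sizes of the jobs that have arrived. Stopping times refer to this filtration, made right-continuous. None of the following facts is specific to WCFS models.

\begin{description}
\item[(F1) Poisson arrivals \cite{bremaud}.]
The arrivals after a finite stopping time form a new Poisson stream, independent of the history. If $H\ge0$ is adapted and left-continuous, then
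\[
E\sum_{j\ge2}H(a_j)=\lambda E\int_0^\infty H(t)\,dt \qquad\text{(PASTA)}.
\]
For a stopping time $\theta$, the work arriving in $(0,\theta]$ has mean $\rho E[\theta]$ (Wald's identity).

\item[(F2) M/G/1 busy periods \cite{mor}.]
Imagine a rate-1 server that starts at time $s$ with work $x$ and receives all later arrivals. Let $L(s,x)$ be the time it takes to run out of work. If $s$ is a stopping time and $x$ is determined by the history at $s$, then on $\{s<\infty\}$,
\[
E[L(s,x)\mid\text{history at }s]=\frac{x}{1-\rho}.
\]
(Wald's identity gives $E[\min(L,t)]\le x+\rho E[\min(L,t)]$, so $E[L]$ is finite, and then it gives $E[L]=x+\rho E[L]$.)

\item[(F3) Regeneration {\cite[Chapter VI]{asmussen}}.]
Suppose a nonnegative sequence $T_1,T_2,\dots$ consists of i.i.d.\ blocks, and the length $K$ of the first block has $E[K]<\infty$ and $P(K=1)>0$. Then $T_j$ converges in distribution to a limit $T$, and
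\[
E[T]=\frac{1}{E[K]}\,E\sum_{j=1}^K T_j.
\]
This is also the almost sure long-run average of the sequence.
\end{description}

\section{Prior Work}
\label{sec:prior}

\subsection{The original proof}

The simplest earlier proof of Theorem~\ref{thm:bounds} that we know is the one in \cite{wcfs}. It has four ingredients, which we cite by their numbers in the arXiv version. Lemma~2 relates a job's queueing time to the work it finds, and Lemma~6 bounds its time in the front. Both are elementary, and we keep their ideas in Section~\ref{sec:finish}. We also keep the key observation of \cite{wcfs} that at most $n-1$ jobs are present when capacity is wasted.

We replace the other two ingredients. Lemma~3 of \cite{wcfs} applies the rate conservation law \cite{miyazawa} to $W^2$, and Lemma~5 justifies doing so. The latter constructs an auxiliary inventory process, argues that its input has stationary ergodic increments, bounds the second moments of all remaining sizes, and then invokes \cite{sigmanyao,schellerwolf}. None of these steps is needed here.

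\subsection{Work decomposition}

The formula \eqref{eq:decomp} that we derive is a busy-period form of a known work decomposition law. Such laws go back to Fuhrmann and Cooper \cite{fuhrmann} and to Boxma and Groenendijk \cite{boxma}; see also Ivanovs and Kella \cite{ivanovs}. Scully, Grosof and Harchol-Balter \cite{scully} give a version for multiserver systems in steady state. Hong and Scully \cite{hongscully} extend it to renewal arrivals, taking stability as an assumption. Citing these steady-state laws would replace Lemma~3 of \cite{wcfs}, but would leave stability to be proved.

Our horizontal segments are a geometric form of the classical device of counting work in preemptive last-come-first-served order, as in Cooper and Niu \cite{cooperniu} and Niu \cite{niu}. Last-come-first-served arguments also underlie \cite{fuhrmann,boxma}. We apply the device to a single busy period, in which any fraction of the capacity may be wasted.

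\subsection{Coupling}

Loulou \cite{loulou} compares the work in the M/G/k and the M/G/1 on common arrivals, with an error proportional to the largest job size seen. After their Lemma~3, the authors of \cite{wcfs} consider coupling for WCFS models and set it aside, because it appears to require control of the periods during which the front is full. Horizontal segments give a coupling bound without such control, as we explain after Lemma~\ref{lem:area}.

\section{Theorems and Proofs}
\label{sec:proofs}

\begin{theorem}[Heavy traffic limit \cite{wcfs}]
\label{thm:heavy}
Fix a WCFS model with $r<\infty$, and let $\lambda\uparrow1/E[S]$. Then
\[
(1-\rho)E[T]\to\frac{E[S^2]}{2E[S]}.
\]
\end{theorem}

This follows from the next theorem on multiplying by $1-\rho$.

\begin{theorem}[Bounds at every load \cite{wcfs}]
\label{thm:bounds}
In a WCFS model with $r<\infty$ and $0<\rho<1$, the response time $T_j$ of job $j$ converges in distribution to a limit $T$, and
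\[
Q-(n-1)r+E[S]\;\le\;E[T]\;\le\;Q+(n-1)r+\frac{nE[S]}{b}.
\]
\end{theorem}

\subsection{Outline of Proof of Theorem~\ref{thm:bounds}}

We study the first busy period. Let $\tau=\inf\{t\ge0:W(t)=0\}$ be its length and $K$ the number of jobs that arrive during it. Until Lemma~\ref{lem:stable}, both may be infinite. The event $\{j\le K\}$ says that $W>0$ throughout $[0,a_j)$, so it is independent of $S_j$. Therefore
\begin{equation}
\label{eq:wald}
E\sum_{j=1}^K S_j=E[K]\,E[S],\qquad E\sum_{j=1}^K S_j^2=E[K]\,E[S^2].
\end{equation}

The work is the gap between two curves, shown in Figure~\ref{fig:area}:
\[
W(t)=I(t)-Z(t),\qquad I(t):=\int_0^t(1-B(s))\,ds,\qquad Z(t):=t-\sum_{j:\,a_j\le t}S_j.
\]
The upper curve $I$ is the capacity wasted so far. It is continuous and nondecreasing. The lower curve $Z$ depends only on the arrivals, and $L(s,x)$ is the time it takes, after $s$, to reach $Z(s)+x$.

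For $u\ge0$, let $\alpha_u=\inf\{t\in[0,\tau):I(t)>u\}$. This stopping time is finite exactly when $I(\tau)>u$, and then $I(\alpha_u)=u$. We track two amounts of work:
\begin{itemize}
\item $X_u$ is the work at time $\alpha_u$, or $0$ if $\alpha_u=\infty$.
\item $Y_j$ is the remaining work of the jobs older than $j$ when $j$ enters the front, or $0$ if $j>K$.
\end{itemize}
Lemma~\ref{lem:few} bounds their means. Lemma~\ref{lem:stable} deduces that $E[\tau]<\infty$, and Lemma~\ref{lem:area} measures the area between the curves. Section~\ref{sec:finish} then adds up the response times.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.25,yscale=0.95]
\fill[gray!15] (0,0)--(3,1.5)--(4,1.5)--(4.5,1.75)--(6.5,1.75)--(8,2.5)--(4.5,-1)--(4.5,0)--(3,-1.5)--(3,1)--(0,-2)--cycle;
\draw[thick] (0,0)--(3,1.5)--(4,1.5)--(4.5,1.75)--(6.5,1.75)--(8,2.5);
\draw (0,0)--(0,-2)--(3,1)--(3,-1.5)--(4.5,0)--(4.5,-1)--(8,2.5);
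\node[above] at (5.5,1.75) {$I(t)$};
\node[below right] at (6.9,1.4) {$Z(t)$};
\draw[dotted] (-0.3,0.5) node[left] {$u$}--(8.2,0.5);
\draw[ultra thick,red] (1,0.5)--(2.5,0.5);
\draw[ultra thick,blue] (3,0.5)--(6,0.5);
\node[below] at (1.5,0.5) {\small (b)};
\node[above] at (4.5,0.5) {\small (a)};
\draw[<->] (1,0.45)--(1,-0.95);
\node[left] at (1,-0.3) {$X_u$};
\draw[->] (-0.3,-2.4)--(8.5,-2.4) node[right] {$t$};
\draw (0,-2.32)--(0,-2.48) node[below] {$a_1$};
\draw (1,-2.32)--(1,-2.48) node[below] {$\alpha_u$};
\draw (3,-2.32)--(3,-2.48) node[below] {$a_2$};
\draw (4.5,-2.32)--(4.5,-2.48) node[below] {$a_3$};
\draw (8,-2.32)--(8,-2.48) node[below] {$\tau$};
\end{tikzpicture}
\caption{A busy period of an M/G/2 with three jobs. The shaded region has height $W(t)$. A horizontal segment starts (a) at an arrival or (b) on the upper curve. In both cases it ends when $Z$ climbs to meet it.}
\label{fig:area}
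\end{figure}

\subsection{Lemma~\ref{lem:few}: Bounding $E[X_u]$ and $E[Y_j]$}

Each of $X_u$ and $Y_j$ is the work of at most $n-1$ jobs, at a time chosen without seeing their sizes.

\begin{lemma}[Work of few jobs]
\label{lem:few}
In a WCFS model with $r<\infty$, for all $u\ge0$ and $j\ge1$,
\[
E[X_u]\le(n-1)r\,P(I(\tau)>u),\qquad E[Y_j]\le(n-1)r\,P(K\ge j).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be either $\alpha_u$ or the time at which $j$ enters the front, the latter taken to be $\infty$ if $j>K$. In both cases the scheduler can tell by time $t$ whether $\theta<t$. Let $R_i$ be the remaining size of job $i$ at time $\theta$, with $R_i=0$ if $\theta=\infty$ or $i$ is not present.

Condition on the seed, the arrival times, the classes, and all sizes except $S_i$. Suppose that for some value of $S_i$, job $i$ is present at $\theta$ with age $y$. Any other value of $S_i$ in $(y,\infty)$ gives the same record until after $\theta$, and hence the same $\theta$ and $y$. Any two such half-lines overlap, so they have the same $y$. Thus $\{R_i>0\}$ is either empty or of the form $\{S_i>y\}$, with $R_i=(S_i-y)^+$. By \eqref{eq:rem},
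\[
E[R_i]\le r\,P(R_i>0).
\]

For $X_u$, sum over all $i$. Capacity is wasted immediately after a finite $\alpha_u$, so at most $n-1$ jobs are present at $\alpha_u$. For $Y_j$, sum over $i<j$. At most $n-1$ of these jobs are present when $j$ enters the front.
\end{proof}

\subsection{Lemma~\ref{lem:stable}: Finite $E[\tau]$}

Whenever it wastes capacity, the system has a fixed chance of emptying soon. A standard geometric-trials argument then applies.

\begin{lemma}[Stability]
\label{lem:stable}
In a WCFS model with $r<\infty$ and $\rho<1$,
\[
E[K]=1+\lambda E[\tau]<\infty\qquad\text{and}\qquad E[I(\tau)]\le(1-\rho)E[\tau].
\]
\end{lemma}

\begin{proof}
Put $h=2nr/b$. Given $I(\tau)>u$, Lemma~\ref{lem:few} and Markov's inequality show that $X_u\le bh$ with probability at least $1/2$. Independently, no job arrives in $(\alpha_u,\alpha_u+h]$ with probability $e^{-\lambda h}$. If both happen, the system empties by time $\alpha_u+h$, so $I(\tau)\le u+h$. Hence
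\[
P(I(\tau)>u+h)\le\bigl(1-\tfrac12e^{-\lambda h}\bigr)P(I(\tau)>u),
\]
and $E[I(\tau)]<\infty$.

By Wald's identity, $E[Z(\theta)]=(1-\rho)E[\theta]-E[S]$ for every stopping time $\theta$ of finite mean. For $\theta=\min(\tau,t)$ we have $Z(\theta)\le I(\theta)\le I(\tau)$, so letting $t\to\infty$ shows that $E[\tau]<\infty$. For $\theta=\tau$ we have $Z(\tau)=I(\tau)$, which gives the bound on $E[I(\tau)]$. Finally, (F1) with $H(t)=\mathbf 1\{t\le\tau\}$ gives $E[K]-1=\lambda E[\tau]$.
\end{proof}

\subsection{Lemma~\ref{lem:area}: The area under $W$}

\begin{lemma}[Area bounds]
\label{lem:area}
In a WCFS model with $r<\infty$ and $\rho<1$,
\[
Q\,E[K]\;\le\;\lambda E\int_0^\tau W(t)\,dt\;\le\;\bigl(Q+(n-1)r\bigr)E[K].
\]
\end{lemma}

\begin{proof}
The integral is the area of the region
\[
\{(t,u):0\le t<\tau,\ Z(t)<u<I(t)\}.
\]
Move from left to right along the line at height $u$, ignoring the finitely many heights $Z(a_j-)$ with $j\le K$, where $Z(0-)=0$. The line enters the region in exactly two ways:
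\begin{enumerate}
\item[(a)] $Z$ jumps down across $u$ at an arrival $a_j$, $j\le K$. This happens at the heights $u=Z(a_j)+x$ with $0<x<S_j$.
\item[(b)] $I$ rises across $u$ at time $\alpha_u$. This happens at the heights $0<u<I(\tau)$, and then $u=Z(\alpha_u)+X_u$.
\end{enumerate}
Since $I$ never decreases, the line stays in the region until $Z$ next reaches $u$. This occurs before $\tau$, because $u<I(\tau)=Z(\tau)$. The segments therefore have lengths $L(a_j,x)$ and $L(\alpha_u,X_u)$, and
\begin{equation}
\label{eq:rows}
\int_0^\tau W(t)\,dt=\sum_{j=1}^K\int_0^{S_j}L(a_j,x)\,dx+\int_0^{I(\tau)}L(\alpha_u,X_u)\,du.
\end{equation}

Whether a segment occurs is determined by the history at its starting time. So Tonelli's theorem, (F2) and \eqref{eq:wald} give
\begin{equation}
\label{eq:decomp}
E\int_0^\tau W(t)\,dt=\frac{E[K]\,E[S^2]}{2(1-\rho)}+\frac1{1-\rho}\int_0^\infty E[X_u]\,du.
\end{equation}
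The first term is $Q\,E[K]/\lambda$. The second is nonnegative, and by Lemmas~\ref{lem:few} and~\ref{lem:stable} it is at most
\[
\frac{(n-1)r\,E[I(\tau)]}{1-\rho}\le(n-1)r\,E[\tau]\le\frac{(n-1)r\,E[K]}{\lambda}.\qedhere
\]
\end{proof}

Although we do not need it, \eqref{eq:rows} can be read as a coupling. The segments of type (a) fill the gap between $Z$ and its running maximum, started from $Z(0-)=0$. This gap is the work in an M/G/1 with the same arrivals. The segments of type (b) make up the extra work in the WCFS model. Each unit of wasted capacity adds expected area at most $(n-1)r/(1-\rho)$, and capacity is wasted at long-run rate $1-\rho$. The two factors of $1-\rho$ cancel, which is why the error bound does not depend on the load.

\subsection{Proof of Theorem~\ref{thm:bounds}}
\label{sec:finish}

\begin{proof}
While job $j\le K$ is in the queue, the system works at rate $1$, and only on older jobs. Their work falls from $W(a_j-)$ to $Y_j$ during this time. So if $F_j$ is the time that $j$ spends in the front,
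\[
T_j=W(a_j-)-Y_j+F_j.
\]
We sum each term over $j\le K$, take expectations, and divide by $E[K]$.
\begin{itemize}
\item By (F1) with $H(t)=W(t-)\mathbf 1\{t\le\tau\}$, we have $E\sum_{j\le K}W(a_j-)=\lambda E\int_0^\tau W(t)\,dt$. By Lemma~\ref{lem:area}, the first term contributes between $Q$ and $Q+(n-1)r$.
\item By Lemma~\ref{lem:few} and $\sum_{j\ge1}P(K\ge j)=E[K]$, the second term contributes between $-(n-1)r$ and $0$.
\item The front holds at most $n$ jobs, and $b\le B\le1$ during the busy period. Hence
\[
\sum_{j\le K}S_j\le\sum_{j\le K}F_j\le n\tau\le\frac nb\sum_{j\le K}S_j.
\]
By \eqref{eq:wald}, the third term contributes between $E[S]$ and $nE[S]/b$.
\end{itemize}
Thus $E[\sum_{j\le K}T_j]/E[K]$ lies between the two bounds in the theorem. The busy periods are i.i.d., $E[K]<\infty$ by Lemma~\ref{lem:stable}, and $P(K=1)\ge P(a_2>S_1/b)>0$. By (F3), the limit $T$ exists and its mean is this ratio.
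\end{proof}

\section{Conclusion}

We have proved the WCFS bounds of \cite{wcfs}, under the original assumptions and with the original constants, by measuring one region in one busy period. Finiteness of the mean work is now a consequence of the calculation. Indeed, a busy period and the following idle period have total mean length $E[\tau]+1/\lambda=E[K]/\lambda$, so Lemma~\ref{lem:area} places the time-average work between $Q$ and $Q+(n-1)\rem_{\sup}$.

Apart from ensuring $E[S^2]<\infty$, the assumption $\rem_{\sup}<\infty$ enters only through Lemma~\ref{lem:few}. One way to approach heavier-tailed job sizes would be to find other estimates of $X_u$ and $Y_j$.

\end{document}
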